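# The Number of Landmark and IMU Fixes Needed for Prescribed-Performance SLAM with Constant Velocity Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed-performance observers for Simultaneous Localization and Mapping (SLAM) keep their errors inside a shrinking envelope despite an unknown velocity bias, but they read the landmarks and the inertial measurement unit (IMU) at all times. This paper asks how many such readings, called fixes, are needed. The vehicle moves at bounded speed in a bounded region of three-dimensional space. Its velocity measurements are exact apart from a bounded constant bias, and noisy fixes can be requested at any time. The pose and map errors must stay inside an envelope with a small positive floor throughout $[0,H]$, with probability at least $0.9$. For Gaussian fix noise, the least worst-case expected number of fixes is proved to be

$$16^{(1+o(1))\sqrt{\log_2H}}\qquad(H\to\infty).$$

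The base 16 depends on neither the noise level nor the envelope. If rotation and its bias are confined to one known axis, polylogarithmically many fixes suffice. For fix noise bounded by a small constant $\varepsilon$, the number lies between $H^{(4-o(1))/\log_2\log_2H}$ and $H^{4/(\log_2(1/\varepsilon)-C)}$. These last two bounds do not match.

## I. Introduction

A vehicle that maps an unknown environment has two sources of information about its pose. Velocity measurements can be integrated at all times, but they are biased. Landmark measurements and IMU reference directions do not drift, but they are noisy, and acquiring landmarks is expensive. A main purpose of compensating the bias is to let the vehicle depend less on the second source.

Geometric nonlinear observers for SLAM were developed in [3]–[5]. Hashim and Eltoukhy [1] combined this approach with the prescribed performance functions of [2]. Their observer is designed to compensate a constant velocity bias while confining the attitude error and the landmark innovations to an envelope chosen by the user. It uses landmark and IMU measurements continuously, and its analysis takes them to be exact.

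Observers with intermittent measurements appear in [6], [7], and guaranteed uncertainty sets for SLAM in [8]. There the measurement schedule is given. Schedules have been designed for linear Gaussian models [9] and from Cramér–Rao bounds [10]. To the author's knowledge, no earlier work determines how many measurements a guarantee requires under the exact nonlinear kinematics with unknown bias.

This paper addresses that question for the sensor model of [1], with bounded motion, exact but biased velocities, and noisy fixes available on request. The envelope is imposed on the actual pose and map errors. The contributions are as follows.

1) For Gaussian noise, an observer meets the envelope on $[0,H]$ with high probability, using $16^{\sqrt{\log_2H}}$ fixes in expectation up to logarithmic factors. It needs no initial guess and no excitation condition.

2) For envelopes with a small floor, no observer can lower the base 16 in the worst case. The growth is caused by noncommuting rotations, since polylogarithmically many fixes suffice for rotation about one known axis.

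3) For small bounded noise, the same observer gives a sure guarantee with a small power of $H$ fixes. A lower bound shows that this case is far more expensive than the Gaussian one, even if IMU readings are free.

The law has a short explanation. Suppose the predictions of all plausible biases are kept within $\delta$ of each other. Then the time span must grow by a factor of order $1/\delta$ before the degree of the prediction, as a polynomial in the bias, can double. Polynomials of degree $2^j$ in the three angular bias components can surprise an observer about $16^j$ times. Checking a prediction to accuracy $\delta_j$ takes about $\delta_j^{-2}$ fixes. Equal cost on $k$ levels gives $\delta_j\propto4^{j-k}$. Hence about $16^k$ fixes cover a horizon of about $2^{k^2}$.

Several ingredients have precedents.

- Measuring only when the remaining hypotheses disagree is the principle of KWIK learning [11]. Lemma 2 is a bound of eluder type [12] that uses the powering device of [13].
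- Banks of observers [14] and randomized queries [15] are established tools.
- The grading in Lemma 1 is motivated by rough paths [16].
- Polynomial dependence on an unknown parameter is synthesized by commutators in ensemble control [17]. Lemma 3 uses this idea, with balanced commutators as in [18] and cancellation by rotated copies as in [19].

The new elements are the matching bounds between time, excursion size and degree, and the observer and trajectory built from them.

The paper has six sections. Section II fixes notation and Section III states the problem. Section IV presents the observer. Section V proves the lower bounds, and Section VI concludes.

## II. Preliminaries

Throughout, $\log$ has base 2 and $\|\cdot\|$ is the Euclidean or operator norm. The standard basis of $\mathbb R^3$ is $\mathbf e_1,\mathbf e_2,\mathbf e_3$. Positive constants $c,C$ may change from line to line. They may depend on the fixed problem data, but not on $H$, $\varepsilon$ or the unknown motion.

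Write $[\Omega]_\times v=\Omega\times v$ and $\operatorname{Exp}v=\exp[v]_\times$, and let $\operatorname{Log}$ be the local inverse of $\operatorname{Exp}$. Poses and group velocities $U=(\Omega,V)$ are represented by

$$(R,P)=\begin{bmatrix}R&P\\0&1\end{bmatrix}\in\mathbb{SE}(3),\qquad [U]_\wedge=\begin{bmatrix}[\Omega]_\times&V\\0&0\end{bmatrix}.$$

For $X=(R,P)$ and any matrix $Y$ with zero last row,

$$\|X^{\pm1}\|\le1+\|P\|,\qquad\|XY\|=\|Y\|.\tag{1}$$

Let $|X|$ be the rotation angle of $R$ plus $\|P\|$. For poses $X,Y$,

$$|XY|\le|X|+|Y|,\qquad|YXY^{-1}|\le2|X|,\tag{2}$$

where the second inequality requires the position of $Y$ to have norm at most 1. A rotation $R$ is identified with $(R,0)$. The metric $\operatorname{dist}(R,R')=|R^\top R'|$ on $\mathbb{SO}(3)$ is bi-invariant.

## III. SLAM Problem

### A. Available Measurements

The pose $\boldsymbol T=(R,P)$ and the measured velocity satisfy

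$$\dot{\boldsymbol T}=\boldsymbol T[U]_\wedge,\qquad U_m=U+b,\qquad0\le t\le H.$$

The constant bias $b=(b_\Omega,b_V)$, the attitude $R(0)$ and the fixed landmarks $\mathrm p_1,\dots,\mathrm p_n$, $n\ge1$, are unknown. The origin is defined by $P(0)=0$.

**Assumption 1.** The velocity $U$ is piecewise continuous. The vectors $\Omega(t)$, $V(t)$, $P(t)$, $b_\Omega$, $b_V$ and $\mathrm p_i$ have norm at most 1.

A *fix* at time $t$ returns the IMU vectors and landmark vectors

$$a_j=R^\top\upsilon_j+n^a_j\quad(j=1,2),\qquad y_i=R^\top(\mathrm p_i-P)+n_i^y\quad(i=1,\dots,n).$$

Here $\upsilon_1,\upsilon_2$ are known non-collinear unit vectors. Several fixes may be taken at one instant, and each is counted. Two noise models are considered.

- **(G)** All noise vectors are independent with law $\mathcal N(0,\sigma^2I_3)$, where $\sigma>0$ is fixed and known.
- **(B)** The noise vectors are arbitrary functions of time with known norm bound $\varepsilon\in(0,\varepsilon_0]$. Here $\varepsilon_0$ is a sufficiently small constant, depending on $\upsilon_1,\upsilon_2$ and the envelope below. The bound $\varepsilon$ may be constant or may decrease with $H$, provided $\log(1/\varepsilon)=o(\sqrt{\log H})$.

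A *scenario* consists of a motion, a bias and a map satisfying Assumption 1, together with the noise functions in case (B).

### B. Error Criteria

An observer knows $H$, receives $U_m$ continuously and may randomize. It chooses its fixes and its estimates causally. Define

$$e(t)=\max\big\{\|\hat R-R\|,\ \|\hat P-P\|,\ \max_i\|\hat{\mathrm p}_i-\mathrm p_i\|\big\}.$$

Fix a prescribed performance function

$$\xi(t)=(\xi^0-\xi^\infty)e^{-\ell t}+\xi^\infty,\qquad \ell>0,\quad\xi^0\ge\xi^\infty,\quad0<\xi^\infty\le\tfrac1{20}.$$

**Definition 1.** An observer is *valid* if, in every scenario, the event that $e(t)\le\xi(t)$ for all $t\in[0,H]$ has probability at least $0.9$. Its cost is the supremum over scenarios of its expected number of fixes. The infimum of the costs of valid observers is denoted by $N(H)$.

For a candidate bias $\beta=(\beta_\Omega,\beta_V)\in[-1,1]^6$, the predicted relative pose is given by

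$$\partial_t\Phi_\beta(s,t)=\Phi_\beta(s,t)[U_m(t)-\beta]_\wedge,\qquad\Phi_\beta(s,s)=I.$$

Thus $\Phi_b(s,t)=\boldsymbol T(s)^{-1}\boldsymbol T(t)$, and (1) gives $\|\partial_t\Phi_\beta\|\le8$.

## IV. Nonlinear Observer Design with Fixes on Demand

### A. Predictions as Polynomials in the Bias

Let $\mathcal P_d$ be the space of $4\times4$ polynomial matrices in $\beta$ of degree at most $d$ whose last row is zero, whose upper left $3\times3$ block does not involve $\beta_V$, and whose last column is affine in $\beta_V$. Block multiplication gives $\mathcal P_d\mathcal P_{d'}\subset\mathcal P_{d+d'}$.

A *cell of level 0* is a time interval. A *cell of level $i\ge1$* is an interval divided into consecutive cells of level $i-1$, called its children.

**Lemma 1.** Let $W(t,\cdot)\in\mathcal P_1$ be continuous in $t$, and let
$$\partial_tg_\beta(s,t)=g_\beta(s,t)W(t,\beta),\qquad g_\beta(s,s)=I.$$
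Let $0<\kappa_1\le\dots\le\kappa_j\le1/44$. Consider a cell $[s,t]$ of level $j$ together with its descendants. Suppose each of these cells of level $i\ge1$ has at most $1/(44\kappa_i)$ children. Call $\beta$ *quiet* if

(a) $\int\|W(u,\beta)\|\,du\le\kappa_1$ over every cell of level 0, and

(b) $\|g_\beta(s',u)-I\|\le\kappa_i$ for every cell $[s',t']$ of level $i\ge1$ and every $u\in[s',t']$.

Then some $X\in\mathcal P_{2^j}$ satisfies $\|g_\beta(s,t)-I-X(\beta)\|\le16\kappa_j^2$ for all quiet $\beta$.

*Proof.* To each cell of level $i$ attach a formal series
$$G(z)=I+\sum_{a\ge1}x_az^a,\qquad x_a\in\mathcal P_{a2^i},$$
as follows. At level 0, take the Peano–Baker series with $zW$ in place of $W$. At a higher level, multiply the series of the children in time order to obtain $\Pi=G_1\cdots G_M=I+\sum_{a\ge1}\pi_az^a$. Then put $x_a=\pi_{2a-1}+\pi_{2a}$. This preserves the degree bounds.

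Fix a quiet $\beta$. For a series $Y=\sum_{a\ge0}y_az^a$ and $\rho\ge1$, define
$$\|Y\|_\rho=\sum_a\|y_a\|\rho^a,\qquad\|Y\|_\rho^\flat=\sum_a\|y_a\|\rho^{\lceil a/2\rceil}.$$
Both norms are submultiplicative. Put $\rho_i=1/(4\kappa_i)$ and $\rho_0=\rho_1$. We claim that every cell $[s',t']$ of level $i$ satisfies

$$G(1)=g_\beta(s',t'),\qquad\|G-I\|_{\rho_i}\le1.\tag{3}$$

At level 0, the norm is at most $e^{1/4}-1$ by (a).

At level $i\ge1$, put $\rho=\rho_i\le\rho_{i-1}$, so that $M\le\rho/11$. Define $B_0=I$ and
$$B_l(z)=I+z\big(G_1(1)\cdots G_l(1)-I\big),\qquad I+Y_l=B_{l-1}G_lB_l^{-1}.$$
By (b), $\|B_l-I\|_\rho\le1/4$. Hence $\|I+Y_l\|_\rho\le\frac54\cdot2\cdot\frac43$. Moreover $Y_l(0)=Y_l(1)=0$. Thus $\|Y_l\|_\rho\le7/3$, and the coefficients of $Y_l$ obey $y_1=-\sum_{a\ge2}y_a$. Since $\lceil a/2\rceil\le a-1$ for $a\ge2$,
$$\|Y_l\|^\flat_\rho\le2\sum_{a\ge2}\|y_a\|\rho^{a-1}\le5/\rho.$$
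The identity $\Pi=(I+Y_1)\cdots(I+Y_M)B_M$ now gives $\|\Pi\|_\rho^\flat\le\frac54e^{5/11}<2$. Therefore $\|G-I\|_\rho\le\|\Pi\|^\flat_\rho-1\le1$. Also $G(1)=\Pi(1)$, which proves (3).

Take $X=x_1$ for the top cell. By (3), $\sum_{a\ge2}\|x_a\|\le\rho_j^{-2}=16\kappa_j^2$. ∎

For an integer $Q\ge2$, let $\mathcal G=Q^{-1}\mathbb Z^6\cap[-1,1]^6$.

**Lemma 2.** Let $\beta_1,\dots,\beta_A\in\mathcal G$. Let $f_1,\dots,f_A$ be real polynomials of degree at most $d\ge1$, affine in $\beta_V$. Suppose $f_i(\beta_i)=1$ and $|f_i(\beta_l)|\le1/2$ for $l>i$. Then $A\le C_0d^4\log^8Q$, with $C_0$ an absolute constant.

*Proof.* The points are distinct, so $A\le(2Q+1)^6\le4^s$ for an integer $s=O(\log Q)$. Consider the monomials of degree at most $sd$ in $\beta_\Omega$ and at most $s$ in $\beta_V$. Their number is $D\le(sd+1)^3(s+1)^3$. Let $\phi_i\in\mathbb Z^D$ list their values at $Q\beta_i$.

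The polynomial $f_i^s$ defines a vector $w_i$ with
$$w_i^\top\phi_i=1,\qquad\sum_{l>i}(w_i^\top\phi_l)^2\le A4^{-s}\le1.$$
Put $\Sigma_i=\sum_{l\ge i}\phi_l\phi_l^\top$. Let $\Delta_i$ be the product of its nonzero eigenvalues, with $\Delta_{A+1}=1$.

If $\phi_i\in\operatorname{range}\Sigma_{i+1}$, the Cauchy–Schwarz inequality gives $\phi_i^\top\Sigma_{i+1}^+\phi_i\ge1$. Then $\Delta_i\ge2\Delta_{i+1}$.

Otherwise, $\Delta_i/\Delta_{i+1}$ is the squared distance from $\phi_i$ to that range. This case occurs at most $D$ times. The product of these squared distances is the Gram determinant of linearly independent integer vectors, so it is at least 1.

Consequently,
$$2^{A-D}\le\Delta_1\le(\operatorname{Tr}\Sigma_1)^D\le(4^sDQ^{4sd})^D.$$
Taking logarithms proves the lemma. ∎

### B. Nonlinear Observer Design

The observer has $k$ levels with thresholds
$$\delta_1\le\dots\le\delta_k\le\delta_*:=\min\{10^{-7},\xi^\infty/3\}.$$

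A *$\delta$-reading* is a pose estimate $Z(t)$ formed from a batch of fixes at time $t$. The batch is averaged, and an attitude $\bar R$ is computed from $\bar a_1,\bar a_2$ by the TRIAD method [20], which is Lipschitz near exact data. Then $Z=(\bar R,\hat{\mathrm p}_1-\bar R\bar y_1)$. The map $\hat{\mathrm p}_i=\bar R\bar y_i$ is computed once, at time 0, from a batch of the size used for $\delta_1$.

There is a constant $c_1>0$ with the following property. If the averaged noise vectors have norm at most $c_1\delta$ in both the initial batch and the current batch, then

$$\|Z(t)-\boldsymbol T(t)\|\le\delta/1000,\qquad\|\hat{\mathrm p}_i-\mathrm p_i\|\le\delta.\tag{4}$$

In case (G), a batch consists of $\lceil C\delta^{-2}\log H\rceil$ fixes, and it meets this noise bound with probability at least $1-H^{-3}$. In case (B), a batch is one fix, and it always meets the bound if $\delta\ge\varepsilon/c_1$.

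Choose a step $\tau\in[\delta_1/32,\delta_1/16]$ with $H/\tau$ an integer. Put $Q=\lceil H^2\rceil$ and

$$M_j=\Big\lfloor\frac1{800\delta_j}\Big\rfloor,\quad D_j=16^j\lceil2C_0\log^8Q\rceil,\quad\bar\nu_j=D_k\prod_{i=j+1}^k\frac{M_i}4,\quad q_j=\frac{D_j}{\bar\nu_j}.$$

Then $q_j\le1$ and $q_k=1$. The levels must satisfy

$$\prod_{j=1}^k(M_j/4)\ge H/\tau.\tag{5}$$

- In case (G), take $k=\lceil\sqrt{\log H}\rceil$ and $\delta_j=\delta_*4^{j-k}$. Since $M_j/4\ge3000\cdot4^{k-j}$, condition (5) holds for large $H$.
- In case (B), take $\varepsilon_0\le c_1\delta_*$ and $\delta_j=\varepsilon/c_1$, with the least $k$ satisfying (5). Then $k\le\log H/(\log(1/\varepsilon)-C)+C$.

In both cases $\delta_1\ge H^{-1/2}$ for large $H$.

---

**Algorithm 1: SLAM observer with fixes on demand**

The cells of level 0 are the time steps. Whenever a cell of level $j\ge1$ is opened, it is independently marked as *audited* with probability $q_j$. If it is marked, a $\delta_j$-reading is taken and stored until the cell closes.

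*Initialization.* Compute the map, set $\mathcal F=\mathcal G$, and open a cell at each level.

*At each time $t=\tau,2\tau,\dots,H$*, let $s_j$ be the start of the open cell of level $j$.

1. Raise an *alarm* at each level $j$ for which $\operatorname{diam}\{\Phi_\beta(s_j,t):\beta\in\mathcal F\}\ge\delta_j$.
2. For $j=1,\dots,k$ in order, close the cell of level $j$ if it has $M_j$ completed children, if some level $i\ge j$ has an alarm, or if $t=H$.
3. For each audited cell just closed, take a second $\delta_j$-reading. Delete from $\mathcal F$ every $\beta$ with $\|\Phi_\beta(s_j,t)-Z(s_j)^{-1}Z(t)\|>\delta_j/50$.
4. Stop taking fixes if $\mathcal F$ is empty, or if some level $j$ has accumulated $D_j$ alarms in audited cells. Otherwise, if $t<H$, open new cells at the levels just closed.

*Output.* At every time, $\hat{\boldsymbol T}(t)=Z(s_k)\Phi_\beta(s_k,t)$ for any $\beta\in\mathcal F$. After a stop, the output is arbitrary.

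---

**Theorem 1.** Let Assumption 1 hold and let $H$ be sufficiently large.

1) In case (G), Algorithm 1 gives $e(t)\le\xi^\infty$ on $[0,H]$ with probability at least $1-1/H$. Its cost is at most $C(\log H)^{10}\,16^{\sqrt{\log H}}$.

2) In case (B), it gives $e(t)\le\xi^\infty$ on $[0,H]$ surely. Its cost is at most $C(\log H)^8H^{4/(\log(1/\varepsilon)-C)}$.

*Proof. Step 1: accuracy.* In case (G), assign independent noise in advance to every batch that could be requested. There are at most $2k(H/\tau+1)+1\le H^2$ of them. Hence (4) holds for all readings with probability at least $1-1/H$. In case (B) it always holds. Steps 1 and 2 assume this event.

Let $\beta^*\in\mathcal G$ be nearest to $b$. The pose $X(t)=\boldsymbol T(s)\Phi_{\beta^*}(s,t)\boldsymbol T(t)^{-1}$ satisfies $\dot X=X\boldsymbol T[b-\beta^*]_\wedge\boldsymbol T^{-1}$. By (1), $\|\dot X\|\le C/Q$, so

$$\|\Phi_{\beta^*}(s,t)-\Phi_b(s,t)\|\le CH/Q\le\delta_1/100.\tag{6}$$

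By (1) and (4), the two readings of an audited cell of level $j$ satisfy $\|Z(s)^{-1}Z(t)-\Phi_b(s,t)\|\le\delta_j/100$. Therefore $\beta^*$ is never deleted, and every candidate surviving that audit obeys

$$\|\Phi_\beta(s,t)-\Phi_{\beta^*}(s,t)\|\le\delta_j/25.\tag{7}$$

The distance between two predictions changes by at most $16\tau\le\delta_1$ in one step, and a cell closes at its first alarm. Thus, within any cell of level $i$ starting at $s'$, every candidate not yet deleted satisfies

$$\|\Phi_\beta(s',u)-\Phi_{\beta^*}(s',u)\|\le2\delta_i.\tag{8}$$

Combining (4), (6) and (8) gives $e(t)\le3\delta_k\le\xi^\infty$ as long as the algorithm has not stopped.

*Step 2: audited alarms are few.* Put $\boldsymbol T^*(t)=\boldsymbol T(0)\Phi_{\beta^*}(0,t)$. By (1) and (6), $\|\boldsymbol T^*(t)^{\pm1}\|\le3$. The matrices
$$g_\beta(s,t)=\boldsymbol T^*(s)\Phi_\beta(s,t)\boldsymbol T^*(t)^{-1}$$
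solve the equation of Lemma 1 with $W=\boldsymbol T^*[\beta^*-\beta]_\wedge(\boldsymbol T^*)^{-1}\in\mathcal P_1$, and $\|W\|\le21$. Also

$$\Phi_\beta(s,t)-\Phi_{\beta^*}(s,t)=\boldsymbol T^*(s)^{-1}\big(g_\beta(s,t)-I\big)\boldsymbol T^*(t).\tag{9}$$

Consider an audited cell $[s,t]$ of level $j$ that ends with an alarm at level $j$. Set $\kappa_i=18\delta_i$, so that $M_i\le1/(44\kappa_i)$. By (8) and (9), every candidate present just before the deletions at $t$ is quiet. On these candidates, Lemma 1 approximates (9) by a matrix polynomial of degree at most $2^j$, affine in $\beta_V$. The error is at most $144\kappa_j^2\le\delta_j/25$.

Because of the alarm, there are a candidate $\beta'$ and unit vectors $u,v$ with $u^\top(\Phi_{\beta'}-\Phi_{\beta^*})v\ge\delta_j/2$. Apply $u^\top(\cdot)v$ to the approximating polynomial. The result is at least $0.46\,\delta_j$ at $\beta'$. By (7), its absolute value is at most $0.08\,\delta_j$ at every survivor, and hence at the candidates selected in this way at all later alarms.

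After normalization, Lemma 2 shows that level $j$ has fewer than $D_j$ audited alarms. The algorithm therefore never stops early, and the accuracy claims follow.

*Step 3: expected cost.* This step does not assume (4). Let $\nu_j$ count the cells opened at level $j$, and let $A_j$ count the alarms at that level. The mark of a cell does not influence the course of the algorithm before that cell closes. The stopping rule allows at most $D_j$ audited alarms. Hence $q_j\mathbb EA_j\le D_j$, that is, $\mathbb EA_j\le\bar\nu_j$.

The closing rule gives
$$\nu_j\le\nu_{j-1}/M_j+\sum_{i\ge j}A_i+1.$$
We have $\nu_0\le\bar\nu_0$ by (5), and $\sum_{i\ge j}\bar\nu_i\le2\bar\nu_j$. Induction on $j$ yields $\mathbb E\nu_j\le4\bar\nu_j$. The expected number of readings at level $j$ is therefore at most $2q_j\mathbb E\nu_j\le8D_j$.

In case (G), each level costs at most $CD_j\delta_j^{-2}\log H\le C16^k\log^9H$ fixes. In case (B), the total is at most $C16^k\log^8H$. The initial batch is within these bounds. Substituting $k$ completes the proof. ∎

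**Proposition 1.** Suppose, in addition, that $\Omega(t)$ and $b_\Omega$ are known to be multiples of $\mathbf e_3$. Then in either noise model there is a valid observer of cost $O(\log^{13}H)$.

*Proof.* Restrict $\mathcal G$ to such biases. Run Algorithm 1 with $k=1$, $\delta_1=\delta_*$, $M_1=\infty$, $q_1=1$ and $D_1=\lceil C\log^{12}H\rceil$. Step 1 above is unchanged.

The rotation blocks of $\Phi_\beta(s,u)$ and $\Phi_{\beta^*}(s,u)$ now differ by the factor $\operatorname{Exp}((u-s)(\beta_\Omega^*-\beta_\Omega))$. By (8) and continuity in $u$, its argument has norm at most 1 throughout the cell. A Taylor polynomial of degree $O(\log H)$ approximates this factor within $H^{-2}$. Integrating the rotation block against $V_m-\beta_V$ approximates the position block within $O(1/H)$.

Step 2 therefore applies with $d=O(\log H)$. There are $O(\log^{12}H)$ cells, and each uses $O(\log H)$ fixes. ∎

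## V. Fundamental Limit

**Theorem 2.** For the problem of Section III, as $H\to\infty$:

1) In case (G), $\log N(H)\ge(4-o(1))\sqrt{\log H}$.

2) In case (B), $\displaystyle\log N(H)\ge\frac{(4-o(1))\log H}{\log(1/\varepsilon)+\log\log H}$.

Both bounds hold even if the map, the initial pose and $b_V$ are known. The second holds even if the noisy IMU vectors are available continuously at no cost.

The proof constructs a motion made of many rounds. Each round has its own bias, which is almost invisible in all earlier rounds and causes a large position error in that round.

### A. Realizing Polynomials with Small Rotations

A *word* $w=(S_1,\dots,S_p)$ is a finite sequence of rotations. It acts on $g\in\mathbb{SO}(3)$ by
$$w(g)=(S_1gS_1^\top)\cdots(S_pgS_p^\top).$$
Products, conjugates and compositions of such maps are again given by words.

A polynomial map $F:\mathbb R^3\to\mathbb R^3$ with $F(0)=0$ is *$m$-realizable* if there is a constant $C$ with the following property. For every sufficiently small $\eta>0$, there is a word $w$ of length at most $C\eta^{-m}$ such that, for $\|x\|\le2$ and every prefix $w'$ of $w$,

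$$\operatorname{dist}\big(w(\operatorname{Exp}\eta x),\operatorname{Exp}\eta F(x)\big)\le C\eta^2\|x\|,\qquad|w'(\operatorname{Exp}\eta x)|\le C\eta\|x\|.\tag{10}$$

**Lemma 3.** Every polynomial map of degree at most $2^m$ that vanishes at 0 is $m$-realizable.

*Proof.* First, every real $3\times3$ matrix is a finite sum of rotations. Indeed, the three coordinate half-turns sum to $-I$. The finite sums therefore form an additive group, invariant under left and right multiplication by rotations. This group contains
$$\operatorname{Exp}(\vartheta\mathbf e_3)+\operatorname{Exp}(-\vartheta\mathbf e_3)=2\operatorname{diag}(\cos\vartheta,\cos\vartheta,1).$$
Hence it contains every $\operatorname{diag}(s,s,0)$ and its permutations, and so every diagonal matrix. The singular value decomposition with signs gives all matrices.

The identity map is 0-realizable, and $m$-realizability implies $(m+1)$-realizability. Concatenating words realizes sums, by the Baker–Campbell–Hausdorff formula. Multiplying all letters on the left by a rotation $S$ realizes $SF$. Thus the $m$-realizable maps are closed under addition and under left multiplication by any matrix.

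Next choose rotations with $S_1+\dots+S_p=-I/2$, and put $\iota=(S_1,\dots,S_p,S_p,\dots,S_1)$. This word is a palindrome, so $\iota(g^{-1})=\iota(g)^{-1}$. The map $v\mapsto\operatorname{Log}\iota(\operatorname{Exp}v)$ is therefore odd, and it equals $-v+O(\|v\|^3)$. For $g=\operatorname{Exp}u$ and $g'=\operatorname{Exp}v$, it follows that
$$g\,g'\,\iota(g)\,\iota(g')=\operatorname{Exp}\big(u\times v+O(\|u\|^3+\|v\|^3)\big).$$

Let $g,g'$ be the outputs of words that $m$-realize $F$ and $G$. The exponent above is then $\eta^2F(x)\times G(x)+O(\eta^3\|x\|)$. Repeating this word $\lfloor1/\eta\rfloor$ times gives the first bound in (10) for $F\times G$, with length $O(\eta^{-m-1})$. A prefix consists of complete repetitions, a bounded number of conjugates of $g$ and $g'$, and a conjugate of one prefix of an original word. This gives the second bound. Hence $F\times G$ is $(m+1)$-realizable.

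Finally, a monomial of degree between 2 and $2^{m+1}$ factors as $f_1f_2$ with both degrees in $[1,2^m]$. Since $f_1f_2\mathbf e_3=(f_1\mathbf e_1)\times(f_2\mathbf e_2)$, induction on $m$ finishes the proof. ∎

### B. Selecting One Bias among Many

Each of the following maps magnifies one small ball and suppresses all later balls.

**Lemma 4.** There are pairs of integers $m\ge1$, $K\ge16$ with $(\log K)/m$ arbitrarily close to 4 for which the following holds. There are closed balls $\mathcal B_1,\dots,\mathcal B_K$ of a common radius $r\le1/4$, with centers $\|o_i\|\le1$, and polynomial maps $F_1,\dots,F_K$ of degree at most $2^m$, such that

$$\Big\|F_i(x)-\frac4r(x-o_i)\Big\|\le1\quad\text{if }x\in\mathcal B_i,\tag{11}$$

$$\|F_i(x)\|\le K^{-3}\|x\|\quad\text{if }\|x\|\le\tfrac14\text{ or }x\in\mathcal B_j\text{ for some }j>i.\tag{12}$$

*Proof.* Let $q$ be a large integer. By comparing areas of spherical caps, one can choose $q^2$ unit vectors at mutual distances at least $1/q$. Multiply each by the radii $1-l/(2q^2)$, $0\le l<q^2$. List the resulting $K=q^4$ points $o_i$ in order of nonincreasing norm.

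Put $u_i=o_i/\|o_i\|$ and $s_i(x)=u_i^\top(o_i-x)$. For $j>i$, we have $s_i(o_j)\ge1/(4q^2)$, whether the two radii are equal or different. Set $h=1/(8q^2)$ and $r=q^{-3}$. Then $s_i(x)\in[h,4]$ on the set in (12).

Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d=\lceil q\ln^2q\rceil$. Define
$$\varphi(s)=\frac{\mathsf T_d(1+(h-s)/2)}{\mathsf T_d(1+h/2)},\qquad F_i(x)=\frac4r\,\varphi(s_i(x))\,\frac{u_i^\top x}{\|o_i\|}\,(x-o_i).$$

On $[h,4]$ we have $|\varphi|\le2(1+\sqrt h)^{-d}\le2e^{-c\ln^2q}$. This gives (12) for large $q$.

On $[1,\infty)$, the logarithmic derivative of $\mathsf T_d$ is positive and decreases from $d^2$. Thus $|\ln\varphi(s)|\le d^2r/2=o(1)$ for $|s|\le r$. Also $u_i^\top x/\|o_i\|=1+O(r)$ on $\mathcal B_i$. This gives (11).

Take $m=\lceil\log(d+2)\rceil$. Then $(\log K)/m\to4$ as $q\to\infty$. ∎

Fix one such pair $m,K$. From now on, constants may depend on this choice, but not on the parameters $\eta$ and $L$ below.

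### C. The Trajectory

A *maneuver* is a path $\gamma$ in $\mathbb{SE}(3)$ from $I$ to $I$ with piecewise constant body velocity, whose angular speed, linear speed and position norm are at most $1/2$. Its *error* under the bias $b$ is the solution of
$$\dot E=-E\,\gamma[b]_\wedge\gamma^{-1},\qquad E(0)=I.$$
The body velocity of $E\gamma$ is that of $\gamma$ minus $b$. Thus the motion $E\gamma$ with bias $b$ produces the same $U_m$ as the motion $\gamma$ with zero bias.

The final value of $E$ is the *net error*, and $\sup_t|E(t)|$ is the *peak*. Errors multiply when paths are concatenated. Replacing a path $\gamma$ by $S\gamma$ conjugates its error by $S$.

Let $\lambda\in\{1,\sqrt K\}$, let $\eta>0$, and let $L$ be an integer. Define
$$\eta_l=\eta\lambda^{l-L},\qquad\bar\eta_l=\eta_0+\dots+\eta_l,\qquad J=L-\Big\lceil\frac{\log(1/\eta)}{\log K}\Big\rceil.$$

**Proposition 2.** Suppose $J\ge1$ and $\bar\eta_L$ is below a sufficiently small constant. There is a maneuver $\Gamma$ made of consecutive rounds, indexed in lexicographic order by $\alpha\in\{1,\dots,K\}^J$. Each round is a maneuver lasting at least $K^{2L}$. There are also biases $b^\alpha=(b^\alpha_\Omega,0)$ of norm at most $1/2$, with errors $E^\alpha$ along $\Gamma$, such that:

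(i) The duration of $\Gamma$ is at most $C^L\eta_0^{-m-2}\prod_{l=0}^{L-1}\eta_l^{-m}$.

(ii) If $\alpha'<\alpha$ first differ at position $l$, then $|E^\alpha|\le C\bar\eta_l$ throughout round $\alpha'$.

(iii) Throughout round $\alpha$, the rotation angle of $E^\alpha$ is at most $C\bar\eta_L$, and $|E^\alpha|\le1/4$. At the end of that round, the position of $E^\alpha$ has norm at least $1/9$.

*Proof. Step 1: nested maneuvers.* Put $\theta=K^{-2}$ and $\mu=\eta_0^{m+2}\theta^L$. Consider the biases $b=(-\mu x,0)$ with $\|x\|\le2$. Let $\gamma_0$ rest at $I$ for the time $\eta_0/\mu$. Its net error is $\operatorname{Exp}(\eta_0x)$.

Given a word $w=(S_1,\dots,S_p)$ and a purely rotational maneuver $\gamma$, define the maneuver $w*\gamma$ as follows. Turn to $S_1$, run $S_1\gamma$, turn to $S_2$, run $S_2\gamma$, and so on. At the end, turn back to $I$. Each of the $p+1$ turns takes time at most $2\pi$, so it contributes an error factor of angle at most $C\mu$.

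By Lemma 3, choose words $w_{l,i}$ realizing $\lambda F_i$ at amplitude $\eta_{l-1}$. Extend each index $\alpha$ by ones to a sequence $(i_1,\dots,i_L)$, and put
$$\gamma_0^\alpha=\gamma_0,\qquad\gamma^\alpha_l=w_{l,i_l}*\gamma^\alpha_{l-1}\quad(1\le l\le L).$$
The turns added at one stage contribute a total angle of at most $C\eta_0^{-m}\mu=C\eta_0^2\theta^L$.

Suppose the net error before stage $l$ is $\operatorname{Exp}(\eta_{l-1}z)$ with $\|z\|\le2$, and the word $w_{l,i}$ is used. By (10) and bi-invariance, the new net error is $\operatorname{Exp}(\eta_l\Psi_{l,i}(z,x))$, where

$$\|\Psi_{l,i}(z,x)-F_i(z)\|\le C\eta\big(\|z\|+\theta^L\big).\tag{13}$$

Here $\Psi_{l,i}$ is $\eta_l^{-1}\operatorname{Log}$ of a product of conjugates of $\operatorname{Exp}(\eta_{l-1}z)$ and of turn factors. It is therefore defined and continuous for all $\|z\|,\|x\|\le2$. By the prefix bound in (10), this stage increases the peak by at most

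$$C\eta_{l-1}\|z\|+C\eta_0^2\theta^L.\tag{14}$$

*Step 2: the bias belonging to $\alpha$.* Put $z_L=\mathbf e_1$. For $(z_0,\dots,z_{L-1})\in\mathcal B_{i_1}\times\dots\times\mathcal B_{i_L}$, consider the continuous map
$$z_{l-1}\longmapsto z_{l-1}+\frac r4\big(z_l-\Psi_{l,i_l}(z_{l-1},z_0)\big),\qquad1\le l\le L.$$
By (11) and (13), the image of $z_{l-1}$ lies within $\frac r4(2+1+C\eta)\le r$ of $o_{i_l}$. Brouwer's theorem gives a fixed point.

Set $b^\alpha=(-\mu z_0,0)$. Under this bias, $\gamma_l^\alpha$ has net error $\operatorname{Exp}(\eta_lz_l)$ for every $l$. In particular, $\gamma_L^\alpha$ has net error exactly $\operatorname{Exp}(\eta\mathbf e_1)$. By (14), its peak is at most $C\bar\eta_L$.

*Step 3: earlier maneuvers hide $b^\alpha$.* Let $\alpha'<\alpha$ first differ at position $l$. Under the bias $b^\alpha$, write the net error of $\gamma_j^{\alpha'}$ as $\operatorname{Exp}(\eta_jz_j')$. Then $z_j'=z_j$ for $j<l$.

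We have $z_{l-1}\in\mathcal B_{i_l}$ and $i'_l<i_l$. Thus (12) and (13) give $\|z_l'\|\le2K^{-3}+C\eta\le\theta$. Applying them again in the ball of radius $1/4$ gives, by induction,
$$\|z_j'\|\le\theta^{j-l+1}\qquad(l\le j\le L).$$
Hence the net error of $\gamma^{\alpha'}_L$ has angle at most $\eta\theta^{L-l+1}$. Summing (14), and using $\lambda\theta\le1/2$, shows that its peak is at most $C\bar\eta_l$.

*Step 4: the rounds.* Let $S=(\operatorname{diag}(-1,-1,1),\mathbf e_2/2)$. Round $\alpha$ repeats the following cycle $\lceil1/(4\eta)\rceil$ times: run $\gamma_L^\alpha$, move to $S$, run $S\gamma_L^\alpha$, and move back to $I$. Each move takes bounded time and contributes a factor $X$ with $|X|\le C\mu$.

The maneuver $\gamma_0$ lasts $\eta_0^{-m-1}K^{2L}$. Stage $l$ multiplies the duration by at most $C\eta_{l-1}^{-m}$, and there are $K^J$ rounds. This proves (i).

Now use the bias $b^\alpha$. Consider an earlier round whose index first differs from $\alpha$ at position $l$. By Step 3 and (2), the sizes of the net errors of all its copies and moves sum to at most $C\theta^{L-l+1}$. There are at most $K^{J-l+1}$ such rounds. Since $K^{J-L}\le\eta$, they contribute at most $C\eta K^{l-L}$ in total.

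In lexicographic order, the position of the first difference from $\alpha$ never decreases as $\alpha$ is approached. The accumulated error is therefore at most
$$\sum_{l'\le l}C\eta K^{l'-L}\le C\eta_l.$$
Adding the peak of the copy in progress proves (ii). The same sum shows that $|E^\alpha|\le C\eta$ when round $\alpha$ begins.

In round $\alpha$, first omit the factors due to the moves. With $g=\operatorname{Exp}(\eta\mathbf e_1)$, one cycle contributes
$$g\,SgS^{-1}=\big(I,\ (g-I)\mathbf e_2/2\big).$$
This is a pure translation of length $\sin(\eta/2)$. The whole round thus gives a translation of length $1/8+O(\eta)$. Every partial product has angle at most $\eta$ and position norm at most $1/8+O(\eta)$.

Restore the omitted factors and move them to the left by conjugation. By (2), their total size is at most $C\mu/\eta\le C\eta$. Including the initial error and the peak from Step 2 proves (iii). ∎

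### D. Proof of Theorem 2

Fix any admissible map, and suppose $\Gamma$ fits into $[0,H]$. The *nominal scenario* follows $\Gamma$ with zero bias and then rests. *Scenario $\alpha$* has bias $b^\alpha$, follows $E^\alpha\Gamma$ until the end $t_\alpha$ of round $\alpha$, and then rests. By Proposition 2, all these scenarios satisfy Assumption 1. They share the map, the initial pose and $b_V=0$.

On $[0,t_\alpha]$, scenario $\alpha$ and the nominal scenario have the same $U_m$. Their exact landmark vectors differ by at most $|E^\alpha|$. Their exact IMU vectors differ by at most the rotation angle of $E^\alpha$.

For large $L$ we have $\xi(t_\alpha)<1/18$. Consider a valid observer of finite cost, and the event
$$\mathcal E_\alpha=\{\|\hat P(t_\alpha)\|<1/18\}.$$
By Proposition 2(iii),

$$\mathbb P_{\rm nom}(\mathcal E_\alpha)\ge0.9,\qquad\mathbb P_\alpha(\mathcal E_\alpha)\le0.1.\tag{15}$$

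Let $N_\alpha$ be the expected number of fixes taken during round $\alpha$ in the nominal scenario.

*Case (G).* Take $\lambda=\sqrt K$ and a small fixed $\eta$. Then $\bar\eta_l^2\le4\eta^2K^{l-L}$.

Compare the laws of the observer's history up to $t_\alpha$ in the two scenarios. By (15) and data processing, $\operatorname{KL}(\mathbb P_{\rm nom}\|\mathbb P_\alpha)\ge0.8\ln9>1$. By the chain rule for adaptively chosen observations [21, Ch. 15], this divergence is the nominal expectation of the sum of the divergences of the individual fixes. For a random number of fixes, truncate that number and pass to the monotone limit. A fix at time $t$ contributes at most $(n+2)|E^\alpha(t)|^2/(2\sigma^2)$. Therefore
$$1\le CN_\alpha+C\sum_{\alpha'<\alpha}N_{\alpha'}K^{\,l(\alpha',\alpha)-L},$$
where $l(\alpha',\alpha)$ is the position of the first difference.

Sum over $\alpha$. For given $\alpha'$ and $l$, at most $K^{J-l+1}$ indices $\alpha$ occur. Hence $K^J\le CL\sum_\alpha N_\alpha$, so that $N(H)\ge cK^J/L$.

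By Proposition 2(i), the logarithm of the duration is at most $\frac14mL^2\log K+O(L)$. We may therefore take
$$L=2\sqrt{\frac{\log H}{m\log K}}-O(1).$$
Since $J=L-O(1)$,
$$\log N(H)\ge2\sqrt{\frac{\log K}m}\,\sqrt{\log H}-O(\log\log H).$$
Letting $(\log K)/m$ approach 4 proves part 1.

*Case (B).* Take $\lambda=1$, $\eta=c\varepsilon/\log H$ and $L\le\log H$. Choose $c$ so small that Proposition 2 applies and its bounds $C\bar\eta_L$ are at most $\varepsilon$.

Give the nominal scenario zero noise. By (ii) and (iii), the noise in scenario $\alpha$ can be chosen so that its IMU readings equal the nominal ones up to $t_\alpha$, and its landmark readings equal the nominal ones before round $\alpha$.

Run the observer in both scenarios with the same random choices. If it takes no fix in round $\alpha$, its two outputs at $t_\alpha$ agree, even when it reads the IMU continuously. By (15), this has probability at most $0.2$. Thus $N_\alpha\ge0.8$ for every $\alpha$, and $N(H)\ge0.8K^J$.

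Here $\log(1/\eta)\to\infty$ and $\log(1/\eta)=o(\sqrt{\log H})$. By Proposition 2(i), we may take
$$L=(1-o(1))\frac{\log H}{m\log(1/\eta)},$$
and then $J=(1-o(1))L$. Finally, $\log(1/\eta)=\log(1/\varepsilon)+\log\log H+O(1)$. Letting $(\log K)/m$ approach 4 proves part 2. ∎

Theorems 1 and 2 together give the main result.

**Corollary 1.** For the problem of Section III with Gaussian noise,
$$\lim_{H\to\infty}\frac{\log N(H)}{\sqrt{\log H}}=4.$$
In case (B), if in addition $\log(1/\varepsilon)/\log\log H\to\infty$, then $N(H)=H^{(4+o(1))/\log(1/\varepsilon)}$.

## VI. Conclusion

This paper considered bounded three-dimensional motion with a constant velocity bias and Gaussian fixes available on request. In this setting, prescribed performance over a horizon $H$ costs $16^{(1+o(1))\sqrt{\log_2H}}$ fixes in the worst case. This is less than every positive power of $H$, so continuous or periodic measurement is unnecessary. It is more than every power of $\log H$, so the behavior of single-axis rotation does not extend to three dimensions.

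The results are asymptotic. The observer has large constants and a bank of polynomial size in $H$, and it serves to establish the limit rather than for onboard use. The upper bounds assume that bias is the only velocity error. For a constant noise bound $\varepsilon$, the bounds of Theorems 1 and 2 differ, and the exact growth in that case remains open.
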